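# Learning the causal directions in vine-copula Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A truncated and pruned regular vine can be written as a Bayesian Network in many ways, all with the same likelihood. The number of intervention experiments needed to single out the causal one is studied. It is assumed that the vine is known, that the causal network is compatible with it, and that each experiment may target any set of variables and reveals the resulting distribution exactly. For an unpruned vine truncated after level $K$, the theory of chordal graphs calls for $\lceil\log_2(K+1)\rceil$ experiments. It is shown that $\log^*K+4$ adaptively chosen experiments suffice in every dimension, where $\log^*$ is the iterated logarithm. In the worst case this is optimal up to an additive constant, even for randomised designs. When at most $p$ pair-copulae are pruned from the top down, the worst-case number for deterministic designs is $\max\{\log^*K,\min(\log_2K,\log_2\log_2\log_2p)\}$, up to an absolute additive constant.

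*Keywords:* Bayesian Networks, regular vines, interventions, experimental design, truncation, pruning

## 1. Introduction

A Bayesian Network (BN) can be used to predict the effect of an intervention only if its arrows point in the causal direction. Hobæk Haff et al. (2016) learn non-Gaussian BNs by fitting a regular vine (R-vine), which is truncated, pruned and converted to a chordal graph. The edges are then oriented in any way that is compatible with the vine. All these orientations have the same likelihood, so observational data cannot decide between them. This raises the question of how many experiments it takes to do so.

The question is well understood when only the graph is used. Eberhardt et al. (2005) showed that about $\log_2d$ experiments identify a directed acyclic graph (DAG) on $d$ variables. For a chordal graph whose largest clique has size $\omega$, Hauser and Bühlmann (2014) proved that $\lceil\log_2\omega\rceil$ experiments suffice to find an orientation without v-structures. A deterministic design needs that many in the worst case, even if it is adaptive (see also Shanmugam et al., 2015). Randomisation brings the expected number down to order $\log\log d$, and in general no further (Hu et al., 2014).

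These results ignore the lower trees of the vine, which restrict the possible parent sets. The graphs, DAGs and orderings associated with a vine have been studied by Kurowicka and Cooke (2006a), Cooke et al. (2015), Müller and Czado (2018), Zhu and Kurowicka (2022) and Tran et al. (2023), but to our knowledge not in connection with experimental design.

In this paper we determine the number of experiments up to an additive constant. We assume that the vine is known and that the causal DAG is one of its compatible orientations. The targets may have any size, and sampling error is disregarded.

Logarithms are to base 2. Put $t_0=1$ and $t_{j+1}=2^{t_j}$. Let $\log^*n$ be the least $j$ with $n\le t_j$, and let $\lambda(p)$ be the least $j\ge0$ with $p\le2^{2^{2^j}}$. Thus $\lambda(p)=\lceil\log\log\log p\rceil$ for $p\ge4$. Define

$$\varphi(K,p)=\max\Big\{\log^*K,\ \min\{\lceil\log(K+1)\rceil,\lambda(p)\}\Big\}.\tag{1}$$

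Consider vines of any dimension, truncated after level $K$, with at most $p$ copulae pruned from the top down. We show that the worst-case number of deterministic adaptive experiments lies between $\varphi(K,p)-2$ and $\varphi(K,p)+8$. Hence, without pruning, the logarithm of the chordal theory becomes an iterated logarithm. Heavy pruning can remove this gain entirely, although it makes the graph sparser.

Section 2 describes vines and their compatible DAGs, and Section 3 shows what an experiment reveals. The design is constructed in Section 4, while Section 5 gives the matching lower bounds. Section 6 concludes.

## 2. Regular vines and their Bayesian Networks

An R-vine on a set $V$ of $d$ variables consists of trees $T_1,\dots,T_{d-1}$ (Bedford and Cooke, 2002). The nodes of $T_1$ are the variables, and those of $T_{i+1}$ are the edges of $T_i$. By the proximity condition, two of these may be joined only if they share a node in $T_i$.

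Each pair $uv$ is the conditioned set of exactly one edge. We denote its conditioning set by $S_{uv}$ and its constraint set by $U_{uv}=S_{uv}\cup\{u,v\}$. Its *level* is $|S_{uv}|+1$. The *members* of the R-vine are the empty set, the singletons and the constraint sets. Writing $X+v$ for $X\cup\{v\}$, we have the following standard properties (see Kurowicka and Cooke, 2006b, Chapter 4).

- **(V1)** $S_{uv}$, $S_{uv}+u$ and $S_{uv}+v$ are members.
- **(V2)** A member that contains $u$ and $v$ contains $U_{uv}$.
- **(V3)** Every member except $V$ lies in a member with one more element.

Here (V1) is the proximity condition, (V2) holds because the edges below a given edge form an R-vine on its constraint set, and (V3) holds because the trees are connected.

In Algorithm 2 of Hobæk Haff et al. (2016), a copula may be set to independence only when all copulae above it have been. The result is an m-saturated vine (Kurowicka and Cooke, 2006a), which we simply call a *vine*. Thus a vine $\mathcal F$ is a family of members of an R-vine that contains the singletons and is closed under passing to smaller members. It is *truncated after level $K\le d-1$ with $p$ pruned copulae* if it lacks all pairs above level $K$ and exactly $p$ other pairs.

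The graph $G$ of $\mathcal F$ has the retained pairs as edges. By (V2), every member of $\mathcal F$ is complete in $G$. The density is

$$f=\prod_{v\in V}f_v\prod_{uv\in G}c_{uv},\qquad c_{uv}=c_{uv|S_{uv}}\big(F(x_u|\boldsymbol x_{S_{uv}}),F(x_v|\boldsymbol x_{S_{uv}})\big).$$

We assume that the marginal and pair-copula densities are positive, and that no retained copula is the independence copula.

A set $P\not\ni v$ is *admissible* for $v$ if $P$ and $P+v$ belong to $\mathcal F$. If $P\neq\emptyset$, then (V2) forces $v$ to be a conditioned variable of $P+v$. Hence $P=S_{uv}+u$ for some $u$, and $S_{uv}$ is admissible by (V1). Repeating this, we write $P$ as a *list* $(u_1,\dots,u_k)$ with

$$S_{u_iv}=\{u_1,\dots,u_{i-1}\},\qquad f(x_v|\boldsymbol x_P)=f_v\prod_{i=1}^kc_{u_iv}.\tag{2}$$

A *compatible DAG* is an acyclic orientation of $G$ in which every parent set $\mathrm{pa}(v)$ is admissible for $v$. This formalises the vine-copula BNs of Hobæk Haff et al. (2016), whose conditional densities have the form (2). All compatible DAGs factorise the same $f$.

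It is convenient to build vines from lists. Take an ordering of the variables, and give each $x$ a list $L(x)$ of distinct earlier variables. A *prefix of $x$* is the set of the first $i\ge0$ entries of $L(x)$. The *generated family* consists of $\emptyset$ and all sets $P+x$, with $P$ a prefix of $x$. We speak of a *list scheme* if every prefix belongs to the generated family. The lists are the columns of an R-vine matrix (Dißmann et al., 2013), cut off at varying depths. Part (a) below is essentially the elimination ordering characterisation in Tran et al. (2023).

**Lemma 1.**

*(a) A list scheme generates a vine, and its lists are the parent sets of a compatible DAG. Conversely, the lists of any compatible DAG of $\mathcal F$, taken in a topological order, form a list scheme that generates $\mathcal F$.*

*(b) Call an ordering of $V$ a sampling order if all its initial segments are members of the underlying R-vine. Orienting $G$ along a sampling order gives a compatible DAG, and every member is an initial segment of some sampling order.*

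*(c) For $Z\subseteq V$, the family $\mathcal F|_Z=\{X\cap Z:X\in\mathcal F\}$ is a vine with graph $G[Z]$. Every compatible DAG of $\mathcal F$ restricts to one of $\mathcal F|_Z$.*

*Proof.* (a) Let $x$ be the latest variable. By induction, the other lists generate a vine inside an R-vine on $V\setminus\{x\}$. Use (V3) to extend the prefixes of $x$ to a chain of members $P_0\subset\dots\subset P_{d-1}$ of that R-vine. For $i=1,\dots,d-1$, attach a new leaf $P_{i-1}+x$ to the node $P_i$ of $T_i$. The proximity condition holds, since the two share $P_{i-1}$, so we obtain an R-vine on $V$. A member contained in $P_i+x$ is either some $P_j+x$ with $j\le i$, or an old member contained in $P_i$. The generated family is therefore a vine, and its lists are admissible by definition.

Conversely, the prefixes in a compatible DAG are admissible, so the generated family contains them and lies in $\mathcal F$. Let $X\in\mathcal F$ have at least two elements, the latest being $x$. Since $X$ is complete, its other elements are parents of $x$. Let $u$ be the last of them in the list of $x$. Then $X\subseteq U_{ux}$ by (2), and $U_{ux}\subseteq X$ by (V2). Hence $X$ is generated.

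(b) The variables preceding $v$ form an admissible set in the R-vine. The sets $U_{u_iv}$ increase along its list, so the retained edges form a prefix, which is admissible in $\mathcal F$. The second claim follows from (V1) and (V3).

(c) Take any list scheme for $\mathcal F$ and delete the variables outside $Z$. Let $X\in\mathcal F$ meet $Z$, and let $y$ be the latest element of $X\cap Z$. Removing the latest element of a member leaves a member. Doing so repeatedly, we reach a set $P+y$, with $P$ a prefix of $y$, that meets $Z$ in $X\cap Z$. The shortened lists thus generate $\mathcal F|_Z$, which contains their prefixes. Now apply (a). □

## 3. From experiments to arrows

An *experiment* with target $I\subseteq V$ draws each $v\in I$ independently from a positive density $g_v$. If the causal DAG is $D$, the resulting density is

$$f^D_I=\prod_{v\in I}g_v\prod_{v\notin I}f(x_v|\boldsymbol x_{\mathrm{pa}(v)}).$$

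The experiment *cuts* the edges that have exactly one end in $I$. It is customary to assume that it reveals their directions. For vines this requires no faithfulness assumption.

**Proposition 1.** *Two compatible DAGs $D$ and $D'$ satisfy $f^D_I=f^{D'}_I$ almost everywhere if and only if they agree on the edges cut by $I$.*

*Proof.* By (2),

$$f^D_I=\prod_{v\in I}g_v\prod_{v\notin I}f_v\prod_{u\to v,\ v\notin I}c_{uv},$$

which depends on $D$ only through the cut edges. Suppose that the densities agree although some cut edges differ. Then a nonempty sum of terms $\pm\log c_{uv}$ vanishes. Choose a term $uv$ of highest level. By (V2), no other term involves both $x_u$ and $x_v$. For almost all values of the other variables, $c_{uv}$ is therefore a function of $x_u$ times a function of $x_v$. The pair-copula density then factorises in its two arguments, so it is the independence copula, a contradiction. □

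An *adaptive design* chooses each target in the light of the earlier outcomes. Let $N(\mathcal F)$ be the least number of experiments with which a deterministic adaptive design identifies every compatible DAG. Without adaptivity the vine is of no help, and the bound of Hauser and Bühlmann (2014) remains exact.

**Proposition 2.** *If the targets are fixed in advance, $\lceil\log\omega\rceil$ experiments are necessary and sufficient, where $\omega$ is the size of the largest clique of $G$. In particular, $N(\mathcal F)\le\lceil\log(K+1)\rceil$ for a vine truncated after level $K$.*

*Proof.* Greedy colouring along a list scheme uses at most $\omega\le K+1$ colours. One experiment for each binary digit of the colour then cuts every edge. Conversely, for an edge $uv$, take a sampling order with initial segments $S_{uv}$, $S_{uv}+u$ and $U_{uv}$. Exchanging $u$ and $v$ gives another sampling order, and the two DAGs differ only on $uv$. Every edge must therefore be cut, so the variables of a clique need distinct patterns of membership in the targets. □

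Single experiments can nevertheless be very informative.

**Lemma 2.** *For each $i$, one experiment reveals which variables have at least $i$ parents, and the first $i$ entries of their lists. The number of these variables equals the number of edges of level $i$.*

*Proof.* In a list scheme, each variable has at most one edge of level $i$ to an earlier variable. These edges thus form a forest, and one experiment cuts them all. By (2), $v$ has at least $i$ parents if and only if it is the head of an edge $uv$ of level $i$. That edge is then unique, and the first $i$ entries are those of the list of $S_{uv}+u$. □

Take for instance the 2-truncated vine in Section 4 of Hobæk Haff et al. (2016), whose second level is $61|5$, $53|1$, $32|1$, $17|5$, $41|3$. The target $\{1,3\}$ cuts all five edges and reveals the parents of five of the seven variables. Only the edge between the other two is left.

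## 4. Orienting a vine

We first treat complete R-vines, and then give a bound for all vines in terms of the dimension. Combining the two removes the dependence on the dimension.

### 4.1. Complete R-vines

Hu et al. (2014) observed that a random target breaks the causal order of a complete graph into short runs. In a vine there are so few possible runs that one target works for all orders, by the union bound of Erdős (1963). The step can therefore be iterated.

**Proposition 3.** *A complete R-vine on $n$ variables satisfies $N(\mathcal F)\le\log^*n+3$.*

*Proof.* The causal DAG is a sampling order. We maintain a known ordered partition of it into blocks of consecutive variables, starting with one block.

Let $B$ be a block of size $b\ge2$. By Lemma 1(c), $\mathcal F|_B$ has at most $1+b(b+1)/2\le b^2$ members. Any set of consecutive variables in $B$ is the difference of two nested members, and there are at most $b^4/2$ such differences. Put $m=\lfloor4\log b\rfloor+1$ and colour $B$ at random with two colours. The expected number of one-coloured differences of size $m$ is at most $b^42^{-m}<1$, so some colouring has none.

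Choose such a colouring in every block, and target the variables of the first colour. For each variable we learn which variables of the other colour precede it. This determines the maximal one-coloured runs in each block, and their order. We take these runs as the new blocks. Those inside $B$ have size at most $4\log b$.

For $j\ge3$, a bound $8t_j$ on the block sizes is thereby reduced to $4(3+t_{j-1})\le8t_{j-1}$. If $k=\log^*n\ge2$, then $k-2$ experiments give blocks of size at most $8t_2=32$. Five more cut all pairs within blocks. If $k<2$, one experiment is enough. □

### 4.2. Arbitrary vines

In a pruned vine, the unresolved parts may contain many variables even when their cliques are small. We therefore measure progress by a height instead of a size.

Fix a list scheme for $\mathcal F$. In this subsection, "earlier" and "prefix" refer to this scheme, and not to the causal DAG. A *cell* is a pair $(T,A)$ of disjoint sets of variables. It represents the knowledge that a variable in $T$ has exactly the parents $A$ outside $T$. For $x,y\in T$, write

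$$y\leadsto x\quad\text{if some prefix }P\text{ of }x\text{ satisfies }y\in P\text{ and }P\setminus T=A.$$

The *height* of the cell is the largest number $s$ of variables in a *path* $x_1\leadsto\dots\leadsto x_s$.

A *split* is a partition $T=T_0\cup T_1$. Its *successors* are all cells $(T_i,A')$ with $A'\setminus T=A$. A cell is *$0$-solvable* if its height is at most one. It is *$(r+1)$-solvable* if it has a split whose successors are all $r$-solvable. Note that a path of a successor is also a path of the original cell.

**Lemma 3.** *If $(V,\emptyset)$ is $r$-solvable, then $N(\mathcal F)\le r$.*

*Proof.* For each $v$ we maintain a known cell $(T_v,A_v)$, initially $(V,\emptyset)$, such that

1. $v\in T_v$ and $\mathrm{pa}(v)\setminus T_v=A_v$ in the causal DAG;
2. the direction of every edge whose ends have different cells is known.

Choose, for each cell in use, a split that witnesses its solvability. Target the variables that lie in the first part of the split of their own cell. Let $T_v'$ be the part containing $v$. A neighbour of $v$ in $T_v\setminus T_v'$ either has a different cell or is cut from $v$. Hence $A_v'=\mathrm{pa}(v)\setminus T_v'$ is now known, and the successor $(T_v',A_v')$ satisfies Condition 1.

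For Condition 2, let $u$ and $v$ be adjacent, with equal old cells and different new ones. If $T_u'\ne T_v'$, the edge was cut. Otherwise we may assume that some $w\in A_v'$ is not in $A_u'$, and the first two rules of Meek (1995) apply. If $w$ is adjacent to $u$, then $u\to w\to v$, so $u\to v$. If not, then $v\to u$, because $\mathrm{pa}(v)$ is complete.

After $r$ experiments all cells in use have height at most one. Suppose that $v$, with cell $(T,A)$, has two admissible sets $P\not\subseteq P'$ with $P\setminus T=P'\setminus T=A$. Let $u$ be the first entry in the list of $P$ that is not in $P'$. By (2), no subsequent entry is in $P'$. Thus $A\subseteq P\cap P'=S_{uv}$ and $u\in T$, so $U_{uv}\setminus T=A$. Removing the later of $u$ and $v$ from $U_{uv}$ leaves a prefix of that variable. Hence $u\leadsto v$ or $v\leadsto u$, a contradiction. All parent sets are therefore determined. □

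The next lemma shows that one experiment reduces the height to about its square root.

**Lemma 4.** *If the height of a cell is at most $2s$, or at most $s(s+1)/2$, it has a split whose successors all have height at most $s$.*

*Proof.* Let $h(x)$ be the largest number of variables in a path of $(T,A)$ ending at $x$. In the first case, split according to whether $h(x)\le s$.

In the second case, we colour $T$ red and blue. A path of a successor is a sequence $x_1,\dots,x_k$ of one colour, together with prefixes $P_i$ of $x_i$ for $2\le i\le k$. These satisfy $x_{i-1}\in P_i$ and $P_i\setminus T=A$, and they all contain the same variables of the other colour. Let $\ell(x)$ be the largest $k$ for such a path ending at $x$. It depends only on the colours of $x$ and earlier variables. Colour the variables in order, each time so as to minimise $\ell(x)$. It suffices to prove that

$$\ell(x)\ge k\quad\Longrightarrow\quad h(x)\ge1+k(k-1)/2.\tag{3}$$

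This is clear for $k=1$. Let $\ell(x)\ge k\ge2$. Either colour for $x$ would have given a path with $k$ variables. So there are paths $r_1,\dots,r_{k-1},r_k=x$ and $b_1,\dots,b_{k-1},b_k=x$, whose first $k-1$ variables are red and blue, respectively.

The two prefixes of $x$ used by these paths are nested. By symmetry, assume that the one used by the red path contains the other. It then contains the blue variable $b=b_{k-1}$. Hence every prefix used by the red path contains $b$, and in particular $b\leadsto r_2$ in $(T,A)$. This gives $h(x)\ge h(b)+k-1$. Since $\ell(b)\ge k-1$, (3) follows by induction. □

**Lemma 5.** *Starting from $(V,\emptyset)$, three successive splits can make all heights at most $4\log d+5$.*

*Proof.* Consider walks on $\mathcal F$ with two kinds of step. At a member $P+x$, where $P$ is a prefix of $x$, we may *drop* $x$, or *add* the next entry of $L(x)$ if there is one. A walk is determined by its start and its sequence of step types. A dropped variable is later than every variable that is present afterwards, so no variable is dropped twice or added twice. A walk of $2m-1$ steps thus drops or adds at least $m$ distinct variables.

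Put $m=\lfloor2\log d\rfloor+3$ and colour $V$ at random with eight colours. There are at most $d^2$ nonempty members. The expected number of walks of $2m-1$ steps whose dropped and added variables all have one colour is therefore at most

$$d^2\,2^{2m-1}\,8^{1-m}=d^2\,2^{2-m}<1.$$

Fix a colouring with no such walk, and split by its three binary digits. Every resulting cell $(T,A)$ has a colour class as $T$.

Let $x_1\leadsto\dots\leadsto x_s$ be a path of this cell, with $s\ge2$ and prefixes $P_2,\dots,P_s$. Start a walk at $P_s+x_s$. Suppose it has reached a member $X$ with latest element $x_i$ and $X\setminus T=A$. Add entries, if necessary, until $X\supseteq P_i$. These entries lie in $T$. If $i=2$, drop $x_2$ and stop. If $i\ge3$, drop variables until $x_{i-1}$ is the latest, and continue. The dropped variables lie in $T$, because $A\subseteq P_{i-1}$ consists of variables earlier than $x_{i-1}$.

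This walk has at least $s-1$ steps, and it drops and adds only variables of $T$. Hence $s\le2m-1\le4\log d+5$. □

**Proposition 4.** *A vine on $d\le2\cdot2^{2^{2^j}}$ variables, where $j\ge0$ is an integer, satisfies $N(\mathcal F)\le j+6$.*

*Proof.* For $j=0$ use Proposition 2. By Lemma 4, a height bound of $10$ is reduced to $4$, $2$ and $1$ in three splits. Put $a_0=10$ and $a_{i+1}=a_i(a_i+1)/2$. By the same lemma, cells of height at most $a_j$ are $(j+3)$-solvable. For $j\ge1$,

$$a_j\ge2\cdot5^{2^j}\ge4\cdot2^{2^j}+9\ge4\log d+5.$$

Lemmas 5 and 3 complete the proof. □

### 4.3. Truncated and pruned vines

The full design is as follows.

**Algorithm 1**

*Input:* A vine truncated after level $K$ with $p$ pruned copulae. Put $K'=\max(K-p,0)$.

1. Perform the experiment of Lemma 2 for level $K$.
2. If $0<K'<K$, perform it also for level $K'$.
3. Let $Z_0$ be the set of variables with fewer than $K'$ parents, and $Z_1$ the set of those with at least $K'$ but fewer than $K$.
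4. Orient $\mathcal F|_{Z_0}$ by Proposition 3 and $\mathcal F|_{Z_1}$ by Proposition 4, simultaneously, taking the union of the two targets in each experiment.

*Output:* The causal DAG.

**Proposition 5.** *Algorithm 1 identifies every compatible DAG with at most $\max\{\log^*K+5,\lambda(p)+8\}$ experiments. If $p=0$, it uses at most $\log^*K+4$.*

*Proof.* Step 1 gives the parents of every variable outside $Z_0\cup Z_1$, and hence the directions of all edges at these variables.

By (V3), pruning a copula at level $i$ entails pruning one at each of the levels $i,\dots,K$. So every level $i\le K'$ retains its $d-i$ edges. By Lemma 2, exactly one variable has $i$ parents for each $i<K'$, and $|Z_0|=K'$. The first $K'$ variables of a causal order have fewer than $K'$ parents, so they constitute $Z_0$. Consequently all edges between $Z_0$ and the other variables point away from $Z_0$. Moreover, $Z_0$ contains $0+1+\dots+(K'-1)$ edges, so $\mathcal F|_{Z_0}$ is a complete R-vine.

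Level $K$ retains at least $d-K-p$ edges. Hence $|Z_0|+|Z_1|\le K+p$, and $|Z_1|\le2p$. By Lemma 1(c), Step 4 orients the remaining edges with at most $\max\{\log^*K+3,\lambda(p)+6\}$ experiments. If $p=0$, Step 2 is skipped and $Z_1$ is empty. □

## 5. Vines that are hard to orient

Familiar vines can be much easier than Proposition 5 suggests. The members of a complete D-vine are intervals, so targeting every second variable leaves runs of size at most two, and two experiments suffice. We now construct vines in which every experiment leaves a smaller hard vine untouched.

### 5.1. A recursive construction

A set $T$ of variables is a *copy* of the vine $\mathcal W$ in $\mathcal F$ if it can be identified with the variables of $\mathcal W$ so that, for some set $A$ disjoint from $T$,

1. $G[T]$ is the graph of $\mathcal W$, and $A\cup X\in\mathcal F$ for all $X\in\mathcal W$;
2. in some compatible DAG of $\mathcal F$, every variable in $T$ has exactly the parents $A$ outside $T$.

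In that DAG, the arrows inside $T$ may be replaced by any compatible DAG of $\mathcal W$. The parent sets stay admissible by Condition 1. A directed cycle would have to leave $T$ at some $t$ and next re-enter from some $a\in A$. Since $a\to t$, this would give a cycle in the original DAG. Hence $N(\mathcal F)\ge N(\mathcal W)$. Moreover, a target that contains or avoids $T$ has the same outcome for all these replacements.

Let $A$ be a member of a vine, ordered so that its initial segments are members. To *place $\mathcal W$ on $A$*, we append new variables according to a list scheme of $\mathcal W$, putting $A$ at the front of each list. This gives a list scheme in which the new variables form a copy of $\mathcal W$. The new members are the sets $A\cup X$ with $\emptyset\neq X\in\mathcal W$, and the sets $P+x$ with $x$ new and $P$ an initial segment of $A$. They do not depend on which list scheme of $\mathcal W$ is used.

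The following construction adapts a standard fact: a two-coloured rooted tree has a one-coloured set of siblings or a one-coloured path from the root to a leaf (see, e.g., Pach et al., 2009).

**Lemma 6.** *Let $\mathcal W$ have $n$ variables and $N(\mathcal W)\ge1$. Suppose it has a list scheme with lists of length at most $k$ and directed paths of at most $h$ variables. Then there is a vine $\mathcal W^+$ on at most $n^{h+1}$ variables with $N(\mathcal W^+)\ge N(\mathcal W)+1$. It has a list scheme with lists of length at most $2k$ and directed paths of at most $h^2$ variables. If $\mathcal W$ is a complete R-vine, the lower bound also holds for any R-vine that completes $\mathcal W^+$.*

*Proof.* Join each variable of $\mathcal W$ to its latest parent, if it has one. This gives a rooted forest. Let $w_1,\dots,w_j=w$ be the path in this forest from a root to $w$, so that $j\le h$. If $j>1$, then $L(w)$ is a member with latest element $w_{j-1}$, and is thus contained in $L(w_{j-1})+w_{j-1}$. By induction, $L(w)\subseteq\{w_1,\dots,w_{j-1}\}$.

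Going through the variables $w$ in order, we create *groups*, each consisting of $n$ new variables of *type* $w$. If $w$ is a root, create one group, with empty *history*. Otherwise create one group for each variable $y$ of type $w_{j-1}$. Its history is that of the group of $y$, followed by $y$. A history is thus a sequence $y_1,\dots,y_{j-1}$ of types $w_1,\dots,w_{j-1}$. The group is formed by placing $\mathcal W$ on the image of $L(w)$ under $w_i\mapsto y_i$.

To see that this placement is allowed, write a nonempty prefix of $w$ as $Q+w_i$, with $Q$ a prefix of $w_i$. The list of $y_i$ begins with the image of $L(w_i)$, so the image of $Q+w_i$ is a member.

Let $\mathcal W^+$ be the resulting vine. There are $n^j\le n^h$ variables of type $w$, and the lists have length at most $2k$. Along a directed path, the successive types follow a directed path of $\mathcal W$, and so do the variables visited within each group. Such a path therefore has at most $h^2$ variables.

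We claim that every target $I$ contains or avoids a copy of $\mathcal W$. If $I$ avoids a group, we are done. Otherwise choose a *leader* belonging to $I$ in each group. By Lemma 1, each group has a list scheme in which its leader comes first, and using these schemes does not change $\mathcal W^+$. For each $w$ in turn, select the leader of the group of type $w$ whose history consists of previously selected leaders. Its list is exactly the image of $L(w)$. The selected leaders thus form a copy inside $I$, with $A=\emptyset$.

Whatever the first target is, some outcome therefore leaves all compatible DAGs of a copy possible. This proves the lower bound.

Finally, let $\mathcal W$ be complete, and let $T$ be a copy with associated set $A$. Any R-vine completing $\mathcal W^+$ has a sampling order with $A$ and $A\cup T$ as initial segments. Hence $T$ is still a copy, and the same argument applies. □

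### 5.2. Unpruned vines

**Proposition 6.** *Let $d>K\ge1$. Among the unpruned vines on $d$ variables truncated after level $K$,*

*(a) there is one with $N(\mathcal F)\ge\log^*K-2$;*

*(b) there is one for which every randomised design with fewer than $\log^*K-3$ experiments errs with probability above $1/2$ on some compatible DAG.*

*Proof.* Let $\mathcal R_1$ and $\mathcal R_2$ be R-vines on two and three variables. For $r\ge2$, let $\mathcal R_{r+1}$ be an R-vine completing $\mathcal R_r^+$. A single experiment is nonadaptive, so Proposition 2 gives $N(\mathcal R_r)\ge r$ for $r\le2$. Lemma 6 extends this to all $r$.

The numbers of variables satisfy $n_{r+1}\le n_r^{n_r+1}\le2^{n_r^2}$. Since $4n_3^2\le4\cdot81^2\le t_4$ and $4n_{r+1}^2\le2^{4n_r^2}$, we get $4n_r^2\le t_{r+1}$ for $r\ge3$. Checking $r=1,2$ directly, we have $n_r^2\le t_{r+1}$ for every $r$.

Any R-vine on at most $K$ variables extends to an unpruned $K$-truncated vine on $d$ variables. Indeed, append variables with complete lists until there are $K$, and then place each remaining variable on these $K$. For (a), take $r=\log^*K-2$, which we may assume positive. Then $n_r\le t_{r+1}<K$, as required.

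For (b), take $r=\log^*K-3\ge1$, and let $q\le n_r!$ be the number of compatible DAGs of $\mathcal R_r$. Place $q$ copies of $\mathcal R_r$ successively, each on all earlier variables. This is an R-vine on $n_rq\le2^{n_r^2}\le t_{r+2}<K$ variables, and we extend it as above. The copies can be oriented independently, with all other arrows fixed.

For a nonempty set $\mathcal D$ of DAGs, let $\nu_j(\mathcal D)$ be the largest number of distinct outcome sequences of a deterministic design with $j$ experiments. Then $\nu_0=1$ and

$$\nu_j(\mathcal D)=\max_I\sum_{\mathcal D'}\nu_{j-1}(\mathcal D'),$$

where $\mathcal D'$ runs over the classes of $\mathcal D$ with a common outcome under $I$. By induction, $\nu_j$ is multiplicative over independently oriented copies. For one copy, $\nu_{r-1}\le q-1$. A deterministic design with $r-1$ experiments is therefore correct on a fraction at most $(1-1/q)^q<1/2$ of the $q^q$ DAGs. Averaging over the random choices of the design proves (b). □

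### 5.3. Pruned vines

Let $N(K,p)$ be the maximum of $N(\mathcal F)$ over vines of any dimension that are truncated after level $K\ge1$ and have at most $p$ pruned copulae. We can now prove the main result.

**Theorem 1.** *With $\varphi$ as in (1),*

$$\varphi(K,p)-2\le N(K,p)\le\varphi(K,p)+8.$$

*Moreover, $N(K,0)\le\log^*K+4$, whereas $N(K,p)=\lceil\log(K+1)\rceil$ whenever $\lambda(p)>\lceil\log(K+1)\rceil$.*

*Proof.* The upper bounds follow from Propositions 2 and 5. In view of Proposition 6(a), it remains to show that $N(K,p)\ge r$ for

$$r=\min\{\lceil\log(K+1)\rceil,\ \lambda(p)-1\},$$

and we may assume $r\ge1$.

Let $\mathcal W_1$ be a single edge, let $\mathcal W_{i+1}=\mathcal W_i^+$, and put $h_i=2^{2^{i-1}}$. By Lemma 6 and induction, $N(\mathcal W_i)\ge i$, the lists have length at most $2^{i-1}$, and the directed paths have at most $h_i$ variables. The number of variables is at most $2^{h_i-1}$, because $(h_i-1)(h_i+1)=h_{i+1}-1$.

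The choice of $r$ gives $2^{r-1}\le K$, so $\mathcal W_r$ has no edge above level $K$. If it has $n$ variables, then

$$\binom n2\le2^{2h_r}\le2^{h_r^2}=2^{2^{2^r}}<p.$$

If $n>K$, the vine $\mathcal W_r$ is thus of the required kind. Otherwise, place it on all the variables of a complete R-vine of dimension $K+1-n$. The result has $K+1$ variables, and its only missing edges lie within the copy of $\mathcal W_r$. □

## 6. Conclusions

A fitted vine does not determine the arrows of its BN, but it restricts them far more than its chordal graph does. If the causal DAG is compatible with an unpruned $K$-truncated vine, $\log^*K+O(1)$ adaptive experiments are sufficient and, in the worst case, necessary. For deterministic designs, Theorem 1 also gives the cost of pruning, which depends on the number of pruned copulae and not on the dimension. Adaptivity is essential, since designs fixed in advance gain nothing from the vine.

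The additive constants have not been optimised. For the small truncation levels common in applications, the bound of Proposition 2 is below that of Proposition 5, and the improvement concerns the growth in $K$. We have not treated finite samples, misspecified vines or limits on the size of the targets. It also remains open whether randomisation can reduce the cost of pruning.
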